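# A Short Proof of the $\mathcal{O}(1/k)$ Rate of Distributed Gradient Methods Under Random Quantization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dutta and Doan showed that the distributed stochastic gradient method with randomly quantized messages converges at a rate $\mathcal{O}(1/k)$ when the global objective is strongly convex and the local objectives share a minimizer. We give a short, self-contained proof of their theorem with its stated constants. The term-by-term analyses of the consensus and optimality errors are replaced by one expansion of a weighted square, which is then used at two values of the weight. The argument also recovers a factor of the network size dropped in the original proof, allows a wider range of step sizes, and gives a bound that is linear in the dimension.**

***Index Terms*—Distributed optimization, random quantization, stochastic approximation.**

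## I. Introduction

This letter concerns a network of $N\ge2$ agents that cooperate to solve

$$\min_{x\in\mathbb{R}^d} f(x)\triangleq\frac1N\sum_{i=1}^N f^i(x),\tag{1}$$

where agent $i$ can only sample the gradient of its own function $f^i$. In the distributed consensus stochastic gradient (**DCSG**) method, every agent mixes its estimate with those of its neighbors and moves along a sampled gradient. When bandwidth is limited the messages are quantized, which adds a second source of noise. Dutta and Doan [1, Theorem 1] showed that the mean squared error still decays as $\mathcal{O}(1/k)$ if the $f^i$ have a common minimizer. Their proof expands the consensus error and the optimality error separately, and bounds in turn the products of iterates, sampled gradients and quantization errors that arise [1, (26)–(37)].

**Main Contribution:** We prove the same theorem from a single inequality, Lemma 1. Both noises are merged into one centered term and removed at the outset by orthogonality, so no product of noises has to be estimated. What remains is one deterministic square, controlled by one upper and one lower bound on the gradients. The inequality has a free weight on the consensus error, and a short induction on its two extreme values gives the theorem. The second value is what keeps a factor $N$ out of the quantization term. In [1] this factor is present in (19) but is dropped in (24); see Section V.

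### A. Related Work

**DCSG** goes back to [2]. Under random quantization, its two-time-scale variant was analyzed in [3] and [4], the latter reaching the rate $1/\sqrt k$ up to a logarithm with a Lyapunov function that couples the two errors. The rate $1/k$, the step sizes and the function $V_k$ below are from [1], which to our knowledge contains the only earlier proof of the theorem. More recently, [5] obtained the rate $1/k$ without a common minimizer, but for a different, primal-dual algorithm.

Several of our ingredients are known. Treating the stacked quantized iteration as one stochastic approximation appears in [6] for estimation. It also appears in [7], where the update is read as a stochastic gradient step on a penalized objective. Larsson and Michelusi [8] simplify the analysis of decentralized gradient descent by viewing it as a contraction plus noise. The analyses in [7] and [8] use symmetric weights and strongly convex local functions, neither of which is assumed here. That a large consensus gain compensates for the lack of local strong convexity is the idea of the restricted strong convexity estimate in [9]; see also [5, Lemma 2]. Induction on a bound of order $1/k$ is classical [10]. What we add is the weighted inequality and its use at two weights. No result from these works is needed in the proof.

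### B. Notation

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\mathbf 1$ for the all-ones vector, and $\mathbf W=\mathbf I-\frac1N\mathbf 1\mathbf 1^T$. If $\mathbf Z\in\mathbb{R}^{N\times d}$ has average row $\bar z$, then $\|\mathbf Z\|^2=N\|\bar z\|^2+\|\mathbf{WZ}\|^2$. For a weight $w\in[1/N,1]$ we therefore have

$$\|\mathbf Z\|_w^2\triangleq\|\bar z\|^2+w\|\mathbf{WZ}\|^2\le w\|\mathbf Z\|^2.\tag{2}$$

The norm $\|\cdot\|_w$ comes from an inner product.

**Random Quantization.** The quantizer $\mathcal Q$ rounds each coordinate to one of the two adjacent points of a grid with spacing $\Delta$, with probabilities that preserve the mean. Each coordinate then has variance at most $\Delta^2/4$, so

$$\mathbb E[\mathcal Q(x)\mid x]=x,\qquad \mathbb E\big[\|\mathcal Q(x)-x\|^2\mid x\big]\le\frac{d\Delta^2}{4}.\tag{3}$$

As in [1], we take these properties to hold at every iterate, conditionally on the past. For a finite grid, this presumes that the iterates stay within its range. Nothing else about $\mathcal Q$ is used.

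## II. Distributed Consensus Stochastic Gradient With Random Quantization

The agents communicate over a graph with nonnegative weights $\mathbf A=[a_{ij}]$, where $a_{ij}>0$ only if $j$ belongs to the neighborhood $\mathcal N^i$ of agent $i$. The method studied in [1] is the following.

---

**Algorithm 1** DCSG Under Random Quantization

Starting from $x_0^i$, for $k=0,1,\dots$, agent $i$ sends $q_k^i=\mathcal Q(x_k^i)$ to its neighbors, draws a sample $\xi_k^i$, and sets

$$x_{k+1}^i=(1-\beta_k)x_k^i+\beta_k\sum_{j\in\mathcal N^i}a_{ij}q_k^j-\alpha_k\nabla f^i(x_k^i;\xi_k^i).\tag{4}$$

---

We denote by $\mathcal F_k$ the history up to the computation of the $x_k^i$, before they are quantized and before the $\xi_k^i$ are drawn.

## III. Technical Assumptions and Preliminaries

We work throughout under the hypotheses of [1].

*Assumption 1 (Smoothness):* Each $\nabla f^i$ is $L^i$-Lipschitz. We set $L=\sum_iL^i$.

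*Assumption 2 (Strong Convexity):* For some $\mu>0$ and all $x,x'$, we have $(x-x')^T(\nabla f(x)-\nabla f(x'))\ge\mu\|x-x'\|^2$.

*Assumption 3:* Given $\mathcal F_k$, the sample $\nabla f^i(x_k^i;\xi_k^i)$ has mean $\nabla f^i(x_k^i)$ and mean squared error at most $\sigma^2$.

*Assumption 4:* The solution $x^\star$ of (1) minimizes every $f^i$. Hence $\nabla f^i(x^\star)=0$ for all $i$.

*Assumption 5:* $\mathbf A$ is doubly stochastic, with second largest singular value $\sigma_2<1$.

Assumptions 1 and 2 give $\mu\le L$. By Assumption 5, $\mathbf A$ has spectral norm one, commutes with $\mathbf W$, and satisfies $\|\mathbf{AY}\|\le\sigma_2\|\mathbf Y\|$ whenever $\mathbf 1^T\mathbf Y=0$.

Let $\mathbf X_k$, $\mathbf Q_k$, $\mathbf G_k$ and $\hat{\mathbf G}_k$ be the matrices whose $i$-th rows are $x_k^i$, $q_k^i$, $\nabla f^i(x_k^i)$ and $\nabla f^i(x_k^i;\xi_k^i)$, respectively. Put $\mathbf P_k=(1-\beta_k)\mathbf I+\beta_k\mathbf A$. Since $\mathbf P_k\mathbf 1=\mathbf 1$, the error $\mathbf Z_k=\mathbf X_k-\mathbf 1(x^\star)^T$ obeys

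$$\mathbf Z_{k+1}=\underbrace{\mathbf P_k\mathbf Z_k-\alpha_k\mathbf G_k}_{\mathbf M_k}+\underbrace{\beta_k\mathbf A(\mathbf Q_k-\mathbf X_k)-\alpha_k(\hat{\mathbf G}_k-\mathbf G_k)}_{\boldsymbol\Xi_k},\tag{5}$$

where $\mathbf M_k$ is $\mathcal F_k$-measurable and $\mathbb E[\boldsymbol\Xi_k\mid\mathcal F_k]=0$. With $\mathbf Y_k=\mathbf{WX}_k$, the optimality and consensus errors are

$$u_k=\|\bar x_k-x^\star\|,\qquad y_k=\|\mathbf Y_k\|,$$

so that $\|\mathbf Z_k\|_w^2=u_k^2+wy_k^2$.

We use the step sizes $\alpha_k=C_\alpha/(k+h+1)$ and $\beta_k=C_\beta/(k+h+1)$, where

$$C_\alpha\ge\frac4\mu,\qquad C_\beta\ge\frac{8NL^2C_\alpha}{\mu(1-\sigma_2)},\qquad h\ge C_\beta.\tag{6}$$

These conditions give $8NL^2\alpha_k/\mu\le\beta_k\le1$ and $h\ge32NL^2/\mu^2$. In particular,

$$\alpha_kL^2\le\frac\mu8,\qquad h\ge2N.\tag{7}$$

The following lemma is our only estimate on the iterates. It is proved in the Appendix.

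*Lemma 1:* Let (6) hold, and put $t=k+h+1$ and $S=\frac12d\Delta^2C_\beta^2+2\sigma^2C_\alpha^2$. For every $k\ge0$ and $w\in[1/N,1]$,

$$\mathbb E\big[u_{k+1}^2+wy_{k+1}^2\mid\mathcal F_k\big]\le\Big(1-\frac2t\Big)u_k^2+w\Big(1-\frac{2N}t\Big)y_k^2+\frac{wNS}{t^2}.\tag{8}$$

## IV. Main Results

The two extreme weights give the quantities

$$U_k=u_k^2+\frac{y_k^2}{N},\qquad V_k=u_k^2+y_k^2.$$

The first is the agents' average squared distance to $x^\star$, and the second is the Lyapunov function of [1]. The second part of the next theorem is [1, Theorem 1].

*Theorem 1:* Under (6), for all $k\ge0$,

$$\mathbb E[V_k]\le\frac{h^2\,\mathbb E[V_0]}{(k+h)^2}+\frac{d\Delta^2C_\beta^2+4\sigma^2C_\alpha^2}{k+h}.\tag{9}$$

In particular, if

$$C_\alpha=\frac{16}{3\mu},\qquad C_\beta\ge\frac{17(L+1)^3NC_\alpha}{\mu(1-\sigma_2)},\qquad h\ge\frac{48(L+1)^2C_\beta}{3\mu},\tag{10}$$

then for all $k\ge0$,

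$$\mathbb E[V_{k+1}]\le\frac{h^2\,\mathbb E[V_0]}{(k+h+1)^2}+\frac{d^2\Delta^2C_\beta^2}{k+h+1}+\frac{3\sigma^2NC_\beta^2}{k+h+1}.\tag{11}$$

*Remark 1:* The bound (9) is linear in $d$, which settles the question in [1, Remark 2]. This comes simply from adding the variances of the coordinates in (3), as is also done in [5].

*Proof:* We may assume $\mathbb E[V_0]<\infty$. Set

$$c_k=\frac{S}{k+h},\qquad r_k=\frac{h^2\,\mathbb E[V_0]}{(k+h)^2}+c_k.$$

With $t=k+h+1$, the inequality $1-2/t\le(1-1/t)^2$ gives

$$\frac S{t^2}\le\frac{c_k}t,\qquad \Big(1-\frac1t\Big)c_k=c_{k+1},\qquad\Big(1-\frac2t\Big)r_k+\frac{c_k}t\le r_{k+1}.$$

We show by induction that $\mathbb E[U_k]\le r_k$ and $\mathbb E[V_k]\le r_k+c_k$. Both hold at $k=0$, because $U_0\le V_0$. Suppose they hold at $k$. Taking $w=1/N$ in (8) yields

$$\mathbb E[U_{k+1}]\le\Big(1-\frac2t\Big)\mathbb E[U_k]+\frac{c_k}t\le r_{k+1}.$$

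Taking $w=1$, and using $t\ge2N$ and $\mathbb E[u_k^2]\le\mathbb E[U_k]\le r_k$, yields

$$\begin{aligned}\mathbb E[V_{k+1}]&\le\Big(1-\frac{2N}t\Big)\mathbb E[V_k]+\frac{2(N-1)}t\,\mathbb E[u_k^2]+\frac{Nc_k}t\\&\le\Big(1-\frac2t\Big)r_k+\Big(1-\frac Nt\Big)c_k\le r_{k+1}+c_{k+1}.\end{aligned}$$

This completes the induction, and $r_k+c_k$ is the right-hand side of (9).

Finally, since $\mu\le L$, the conditions (10) imply both (6) and $C_\beta\ge17C_\alpha$. Thus $4C_\alpha^2\le3NC_\beta^2$, and (11) follows from (9) at $k+1$ because $d\le d^2$. ■

## V. An Example

The following exact computation shows why two weights are used. Let $f^i(x)=\frac12\|x-x^\star\|^2$ with exact gradients, let $a_{ii}\ge1/2$, and start every agent at $x^\star$. Suppose that each coordinate of $x^\star$ lies midway between two grid points and that all roundings are independent. Then $V_0=0$ and $\mathbf Z_1=\beta_0\mathbf A(\mathbf Q_0-\mathbf X_0)$, where $\mathbf Q_0-\mathbf X_0$ has independent centered entries $\pm\Delta/2$. Hence

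$$\mathbb E[V_1]=\frac{\beta_0^2d\Delta^2}{4}\Big(\|\mathbf A\|^2-1+\frac1N\Big)\ge\frac{N-4}{16}\,\beta_0^2d\Delta^2.\tag{12}$$

For $d=1$ and $N>20$, this exceeds the value $\beta_0^2\Delta^2$ allowed by the one-step bound [1, (24)]. So the noise entering $V_k$ in one step does grow with $N$. The bound (11) holds nonetheless because, as (8) shows, the consensus error contracts $N$ times faster. Since (6) does not involve $d$, the equality in (12) also shows that the factor $d$ in (9) cannot be replaced by a sublinear one.

## VI. Concluding Remarks

We have derived the theorem of Dutta and Doan, with its original constants, from one weighted inequality and an induction. Assumption 4 enters only through the identities $\nabla f^i(x^\star)=0$, and the individual $f^i$ need not be convex. The proof does not determine the best rate of Algorithm 1 without a common minimizer, nor does it treat iterates that leave the range of the quantizer.

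## Appendix

### A. Proof of Lemma 1

*Proof:* We drop the index $k$ on quantities at time $k$. By (5), orthogonality and (2),

$$\mathbb E\big[\|\mathbf Z_{k+1}\|_w^2\mid\mathcal F_k\big]\le\|\mathbf M\|_w^2+w\,\mathbb E\big[\|\boldsymbol\Xi\|^2\mid\mathcal F_k\big].$$

By $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$, (3) and Assumptions 3 and 5, the last term is at most $wN(\frac12\beta^2d\Delta^2+2\alpha^2\sigma^2)=wNS/t^2$. It remains to bound $\|\mathbf M\|_w^2$.

Let $\bar z=\bar x-x^\star$, and let $\bar g$ be the average row of $\mathbf G$. Since $\|x^i-\bar x\|\le y$, Assumption 1 gives $\|\bar g-\nabla f(\bar x)\|\le Ly$. Together with Assumptions 1, 2 and 4, this yields

$$\|\mathbf G\|\le\sum_iL^i\|x^i-x^\star\|\le L(u+y),\qquad \bar z^T\bar g\ge\mu u^2-Luy.\tag{13}$$

The matrix $\mathbf{PZ}$ has average row $\bar z$, and $\mathbf{WPZ}=\mathbf{PY}$. Moreover, $\|\mathbf{PY}\|\le(1-(1-\sigma_2)\beta)y\le y$. We expand the square of $\mathbf M=\mathbf{PZ}-\alpha\mathbf G$ and apply (2), (13) and $w\le1$:

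$$\begin{aligned}\|\mathbf M\|_w^2&=u^2+w\|\mathbf{PY}\|^2-2\alpha\bar z^T\bar g-2\alpha w\langle\mathbf{PY},\mathbf{WG}\rangle+\alpha^2\|\mathbf G\|_w^2\\&\le u^2+w\big(1-(1-\sigma_2)\beta\big)y^2+\alpha\big[-2\mu u^2+4Luy+2Ly^2+\alpha L^2(u+y)^2\big].\end{aligned}$$

Here $4Luy\le\mu u^2+4L^2y^2/\mu$, and $\alpha L^2(u+y)^2\le\mu(u^2+y^2)/4$ by (7). As $\mu\le L$, the bracket is at most $-\mu u^2/2+7L^2y^2/\mu$. Finally, (6) and $wN\ge1$ give

$$\frac{\mu\alpha}2\ge\frac2t,\qquad w(1-\sigma_2)\beta-\frac{7L^2\alpha}\mu\ge(8wN-7)\frac{L^2\alpha}\mu\ge wN\mu\alpha\ge\frac{2wN}t.$$

Therefore $\|\mathbf M\|_w^2\le(1-2/t)u^2+w(1-2N/t)y^2$, which proves (8). ■
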